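\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\pf}{\noindent\textsc{Proof.}\ }
\newcommand{\epf}{\hfill$\dashv$\medskip}
\newcommand{\mis}{\operatorname{mis}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\ORS}{\operatorname{ORS}}
\newcommand{\KK}{\tilde{\mathbb K}}

\begin{document}
\title{A Sharp Threshold for the Oscillation of Cut-Based Concept Lattices in Fuzzy Formal Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Oscillation of Cut-Based Concept Lattices}
\institute{}
\maketitle

\begin{abstract}
We ask how the lattice of \emph{$c$-cut concepts} of a finite fuzzy formal context changes in size as the level $c$ increases. Given $n$ objects and $m$ attributes, how many times can it grow from at most $2^a$ to at least $2^b$ elements, where $0<a<b\leq\min(n,m)$? When the four parameters tend to infinity in fixed rational proportions, we prove that the maximum number of such \emph{upcrossings} stays bounded if and only if $(b-a)^2>(n-b)(m-b)$. For square contexts, the critical peak size is thus the geometric mean of the valley size $2^a$ and the largest possible size $2^n$. Below the threshold, there can be $n^{\Omega(1/\log\log n)}$ upcrossings. We also show that, for $n\leq m$, the maximum number of distinct cut concepts over all levels together is $\Theta((m-n+1)2^n)$. The results hold for \emph{formal}, \emph{object oriented}, and \emph{property oriented} concepts alike.
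\end{abstract}

\section{Introduction}
In formal concept analysis (FCA), a table recording which objects have which attributes is organized into a lattice of concepts~\cite{GW}. With $n$ objects and $m$ attributes, the lattice has at most $2^{\min(n,m)}$ elements, and its size largely decides whether it can be computed and used. This size has therefore been studied from the extremal~\cite{AC,Prisner}, computational~\cite{Kuz}, and probabilistic~\cite{Sakurai} points of view.

When the entries of the table are degrees in $[0,1]$, a simple way to obtain concepts is to cut the table at a level $c$; see \cite{BV,ZMF} for this approach and its relatives. Recently, Howlader and Liau~\cite{HL} defined $c$-formal, $c$-object oriented, and $c$-property oriented concepts from the measures of possibility theory, and represented all three in a two-sorted weighted modal logic. For each kind of concept, a single fuzzy context then carries a whole family of lattices, one for each weight in the logical language.

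The lattice-theoretic results in \cite{HL} concern one level at a time. However, the levels are not independent, because the cuts of a fuzzy relation are nested. Nesting does not make the size of the lattice monotone in $c$, or even unimodal. It is natural to ask what it does imply. In particular, \emph{how often can the lattice become large, then small, then large again, as the level increases?}

In this paper, we show that the answer has a sharp threshold. Consider the passages from at most $2^a$ to at least $2^b$ concepts, where $0<a<b\leq\min(n,m)$, and put
\begin{equation}\label{delta}
\delta:=\frac{b-a}{n-a}+\frac{b-a}{m-a}-1=\frac{(b-a)^2-(n-b)(m-b)}{(n-a)(m-a)}.
\end{equation}
If $\delta>0$, the number of passages is bounded by a function of $\delta$ alone. If $\delta\leq0$, it can be arbitrarily large when $n,m,a,b$ grow in fixed rational proportions. In addition, we determine up to a constant factor the largest possible number of concepts over all levels. For a square context it is $O(2^n)$, the same order as for a single level. To our knowledge, neither question has been considered before, although extremal questions about nested graphs also arise in persistent homology~\cite{BB}.

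The closest earlier work concerns Ruzsa--Szemer\'edi graphs~\cite{RS}, whose edges are partitioned into induced matchings of equal size. On $N$ vertices, the number of matchings of size $\gamma N$ is bounded for $\gamma>1/4$, as observed by Alon. Fox, Huang, and Sudakov~\cite{FHS} found the exact bound and showed that the number is at most logarithmic for $\gamma=1/4$ (see also \cite{quarter}). For $\gamma<1/4$, it can be $N^{\Omega(1/\log\log N)}$~\cite{Fischer,GKK}. Behnezhad and Ghafari~\cite{BG} introduced an ordered variant for the analysis of dynamic matching algorithms.

Our lower bounds adapt the constructions of \cite{FHS} and \cite{Fischer,GKK}. The main new step is the upper bound. For a square context, reduction to the quarter threshold gives boundedness only when $b-a>n/2$, whereas the correct condition is $b-a>(n-a)/2$. Closing this gap requires taking account of the objects and attributes that produce the $2^a$ concepts of a valley, and these may change from one valley to the next.

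Section~\ref{sec2} recalls cut-based concepts and translates them into the language of graphs. We state the threshold theorem in Section~\ref{sec3} and prove its two sides in Section~\ref{sec4}. Section~\ref{sec5} counts the concepts of all levels together, and Section~\ref{sec6} lists what remains open. The proofs of the auxiliary lemmas and of the counting bound are in the appendices.

\section{Preliminaries}\label{sec2}
All contexts in this paper are finite, and logarithms are to base $2$.

\subsection{Cut-based concepts}
An $n\times m$ \emph{fuzzy formal context} is a triple $\KK=(G,M,\tilde I)$, where $G$ and $M$ are disjoint sets of $n\geq1$ objects and $m\geq1$ attributes, and $\tilde I:G\times M\to[0,1]$. For $A\subseteq G$, $B\subseteq M$, and $c\in[0,1]$, let
\begin{align*}
A^+_c&:=\{u\in M\mid \tilde I(g,u)\geq c\text{ for all }g\in A\},\\
B^-_c&:=\{g\in G\mid \tilde I(g,u)\geq c\text{ for all }u\in B\}.
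\end{align*}
\begin{definition}{\rm\cite{HL}
A pair $(A,B)$ with $A^+_c=B$ and $B^-_c=A$ is a \emph{$c$-formal concept}. The lattice of these pairs is denoted by $\mathbf B_c(\KK)$.}
\end{definition}
We write $\sigma(c):=|\mathbf B_c(\KK)|$. In the logic of \cite{HL}, this is the number of different truth sets that the formula $[\![c]\!]_{\mathbf p}\,p$ takes on $\KK$ as the valuation of $p$ varies.

Suppose that $(A,B)$ ranges over the $c$-formal concepts of $(G,M,1-\tilde I)$. Then the pairs $(G\setminus A,B)$ are exactly the \emph{$c$-object oriented concepts} of $\KK$, and the pairs $(A,M\setminus B)$ are exactly its \emph{$c$-property oriented concepts} \cite[Appendix~A]{HL}. These correspondences do not depend on $c$. Hence, all our theorems transfer to both kinds of rough concepts, and we state them only for formal concepts.

\begin{example}{\rm
Suppose that two readers rate three documents as follows:
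\[\tilde I=\begin{pmatrix}0.1&\ 0.5&\ 0.4\\0.3&\ 0.2&\ 0.6\end{pmatrix}.\]
At the levels $0.1,0.2,\ldots,0.7$, the numbers of formal concepts are $1,2,4,3,4,3,2$. The lattice reaches its largest possible size, shrinks, and reaches that size again.}
\end{example}

\subsection{Maximal independent sets}
Let $H_c$ be the bipartite graph on $G\cup M$ in which $gu$ is an edge iff $\tilde I(g,u)<c$. For a graph $H$, we write $\mis(H)$ for the number of its maximal independent sets, and $N[v]$ for the set consisting of a vertex $v$ and its neighbors. A matching $F$ is \emph{induced} if no other edge has both endpoints in its vertex set $V(F)$.

\begin{proposition}\label{graph}{\rm
A pair $(A,B)$ is a $c$-formal concept iff $A\cup B$ is a maximal independent set of $H_c$. Thus $\sigma(c)=\mis(H_c)$. The graphs $H_c$ increase with $c$, and every finite increasing sequence of bipartite graphs with sides $G$ and $M$ occurs at increasing levels of some fuzzy context.}
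\end{proposition}
\pf The sets $A^+_c$ and $B^-_c$ consist of the attributes without a neighbor in $A$ and the objects without a neighbor in $B$, respectively. This gives the first claim, and monotonicity is clear. Given $H^1\subseteq\cdots\subseteq H^t$, put $\tilde I(g,u)=(i-1)/t$ if $gu$ first appears in $H^i$, and $\tilde I(g,u)=1$ if it never appears. Then $H_{i/t}=H^i$.\epf

We need two facts about maximal independent sets, both proved in Appendix~A. The first collects elementary observations.

\begin{lemma}\label{basic}{\rm Let $H$ be a bipartite graph.
\begin{enumerate}
\item Deleting vertices does not increase $\mis$, and $\mis(H)\leq\mis(H-v)+\mis(H-N[v])$ for every vertex $v$.
\item $H$ has a matching with at least $\log\mis(H)$ edges.
\item If $L$ is a spanning subgraph of $H$, then $H$ has a matching with at least $\log\mis(H)-\log\mis(L)$ edges whose vertex set is independent in $L$.
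\end{enumerate}}
\end{lemma}

The second is the bipartite case of a stability theorem of Kahn and Park~\cite{KP}. We include a proof only to have an explicit constant valid for all sizes.

\begin{lemma}\label{stab}{\rm
A bipartite graph $H$ on $N$ vertices has an induced matching that misses at most $35(N-2\log\mis(H))$ vertices.}
\end{lemma}

\section{Upcrossings and the Threshold Theorem}\label{sec3}
We measure the oscillation of $\sigma$ by counting how often it crosses an interval from below.

\begin{definition}{\rm
Let $0\leq a<b\leq\min(n,m)$ be real numbers. An $n\times m$ fuzzy context has \emph{$t$ upcrossings} from $a$ to $b$ if there are levels $c_1<c'_1<\cdots<c_t<c'_t$ such that
\[\sigma(c_i)\leq2^a\quad\text{and}\quad\sigma(c'_i)\geq2^b\qquad(1\leq i\leq t).\]
The largest such $t$ over all $n\times m$ fuzzy contexts is denoted by $\up(n,m;a,b)$.}
\end{definition}
This number is finite, since a context has at most $nm+1$ different cuts. Our main result is the following.

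\begin{theorem}\label{main}{\rm
Let $n,m,a,b$ be integers with $0<a<b\leq\min(n,m)$, and let $f(k):=\up(kn,km;ka,kb)$ for positive integers $k$. As $k\to\infty$, the following hold.
\begin{enumerate}
\item If $(b-a)^2>(n-b)(m-b)$, then $f(k)$ is bounded.
\item If $(b-a)^2=(n-b)(m-b)$, then $f(k)\geq(1-o(1))\log k$.
\item If $(b-a)^2<(n-b)(m-b)$, then $f(k)\geq k^{\Omega(1/\log\log k)}$.
\end{enumerate}
In all cases, $f(k)=o(k)$. The implicit constants may depend on $n,m,a,b$.}
\end{theorem}
The three cases correspond to the sign of the number $\delta$ in (\ref{delta}), which does not change under scaling. For $n=m$, the condition $\delta>0$ reads $2^b>\sqrt{2^a\cdot2^n}$.

\begin{example}\label{ex2}{\rm
Consider $n$ readers and $n$ documents, with $n$ a multiple of $100$, and call a lattice small if it has at most $2^{0.2n}$ elements. The number of times that a small lattice can grow to $2^{0.61n}$ elements is bounded independently of $n$. It can grow to $2^{0.6n}$ elements at least $(1-o(1))\log n$ times, and to $2^{0.59n}$ elements $n^{\Omega(1/\log\log n)}$ times.}
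\end{example}

\section{The Two Sides of the Threshold}\label{sec4}
\subsection{The case $\delta>0$}
Item 1 of Theorem~\ref{main} follows from a stronger statement, in which the parameters need not be proportional.

\begin{theorem}\label{upper}{\rm
There is an absolute constant $C$ such that, for all positive integers $n,m$ and all reals $0\leq a<b\leq\min(n,m)$ with $\delta>0$,
\[\up(n,m;a,b)\leq2^{C/\delta^3}.\]}
\end{theorem}
For instance, the lattice in Example~\ref{ex2} can grow from $2^n/n^3$ to $2^n/n$ elements only a bounded number of times, because there $\delta=1/3$.

The idea of the proof is as follows. At each peak, we delete a small set of vertices so that what remains is sparse but still has many maximal independent sets. This sparse part contains a large matching of edges added since the preceding valley. It has little room for the matchings of earlier peaks, so the deleted set must meet almost all of their edges. When $\delta>0$, the deleted sets are too small to keep doing this.

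Throughout, let $w:=n+m-2b\geq0$. We use two lemmas, proved in Appendix~B. The first is in the spirit of the graph container method of Kleitman and Winston~\cite{KW}, and the second is a standard energy increment argument.

\begin{lemma}\label{core}{\rm[Sparse Core Lemma]
Let $H$ be a bipartite graph with sides $G$ and $M$ such that $\mis(H)\geq2^b$, and let $0<\varepsilon\leq1/4$. Then there is a set $Z$ of vertices such that
\begin{enumerate}
\item $|Z|\leq2w$ and $\log\mis(H-Z)\geq b-2\varepsilon w$,
\item $|Z\cap G|\leq n-b+2\varepsilon w$ and $|Z\cap M|\leq m-b+2\varepsilon w$, and
\item $H-Z$ has at most $b+w/2+70w/\varepsilon^2$ edges.
\end{enumerate}}
\end{lemma}

\begin{lemma}\label{avg}{\rm[Averaging Lemma]
Let $\ell,h$ be positive integers, and let $Z_1,\ldots,Z_{\ell2^h}$ be sets of at most $2w$ vertices each. For an interval $J$ of indices, let $z_J(v)$ be the fraction of the $i\in J$ with $v\in Z_i$. Then there are disjoint intervals $J$ and $J'$ of length at least $\ell$, with $J$ preceding $J'$, such that
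\[\sum_v\bigl(z_J(v)-z_{J'}(v)\bigr)^2\leq8w/h.\]}
\end{lemma}

\noindent\textsc{Proof of Theorem~\ref{upper}.}
Put $r:=b-a$. The fractions $r/(n-a)$ and $r/(m-a)$ are at most $1$ and sum to $1+\delta$. Hence $\delta\leq1$, each fraction is at least $\delta$, and $w\leq2r/\delta$. Set
\[\varepsilon:=\frac{\delta^2}{32},\qquad h:=\Bigl\lceil\frac{1024}{\delta^3}\Bigr\rceil,\qquad\ell:=\Bigl\lceil\frac{1136}{\delta^2\varepsilon^2}\Bigr\rceil,\qquad t:=\ell2^h,\]
and let $e:=2\varepsilon w$ and $s:=\lceil r-e\rceil$. Then
\begin{equation}\label{params}
e\leq\delta r/8,\qquad s\geq r/2>0,\qquad w/s\leq4/\delta.
\end{equation}
Since $t\leq2^{C/\delta^3}$ for an absolute constant $C$, it suffices to rule out $t+1$ upcrossings. Suppose that they occur at levels $c_0<c'_0<\cdots<c_t<c'_t$, and write $L_i:=H_{c_i}$ and $U_i:=H_{c'_i}$.

\medskip\noindent\emph{Step 1: a new matching at each peak.}
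For $1\leq i\leq t$, let $Z_i$ be the set given by Lemma~\ref{core} for $U_i$. We have $\mis(U_i-Z_i)\geq2^{b-e}$ and $\mis(L_i-Z_i)\leq2^a$. By Lemma~\ref{basic}(3), $U_i-Z_i$ contains a matching $F_i$ with exactly $s$ edges, none of which is in $L_i$. As the graphs are nested, $F_1,\ldots,F_t$ are pairwise edge-disjoint and contain no edge of $U_0$.

\medskip\noindent\emph{Step 2: few earlier edges avoid $Z_j$.}
Fix $j\geq1$. By Lemma~\ref{basic}(2), $U_0$ has a matching with at least $b$ edges, and at least $b-2w$ of them lie in $U_j-Z_j$. Every edge of $F_1\cup\cdots\cup F_j$ with no endpoint in $Z_j$ is a further edge of $U_j-Z_j$. By Lemma~\ref{core}(3), the number of such edges is at most $5w/2+70w/\varepsilon^2\leq71w/\varepsilon^2$. Every other edge of $F_1\cup\cdots\cup F_j$ has at most one endpoint outside $Z_j$. Thus, for every $J\subseteq\{1,\ldots,j\}$,
\begin{equation}\label{few}
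\sum_{i\in J}|V(F_i)\setminus Z_j|\leq s|J|+71w/\varepsilon^2.
\end{equation}

\medskip\noindent\emph{Step 3: averaging.}
Take $J$ and $J'$ from Lemma~\ref{avg}, write $z:=z_J$, and let $y(v)$ be the fraction of the $i\in J$ with $v\in V(F_i)$. Then
\[\sum_{v\in G}y(v)=\sum_{v\in M}y(v)=s\quad\text{and}\quad0\leq y(v)\leq1-z(v),\]
where the last inequality holds because $V(F_i)\cap Z_i=\emptyset$. Dividing (\ref{few}) by $|J|$ and averaging over $j\in J'$ gives
\[\sum_vy(v)(1-z_{J'}(v))\leq s+\frac{71w}{\varepsilon^2\ell}.\]
Since $\sum_vy(v)^2\leq2s$, the Cauchy--Schwarz inequality shows that replacing $z_{J'}$ by $z$ changes the left side by at most $4\sqrt{sw/h}$. By (\ref{params}) and the choice of $\ell$ and $h$,
\begin{equation}\label{above}
\sum_vy(v)(1-z(v))\leq s\Bigl(1+\frac{284}{\delta\varepsilon^2\ell}+\frac8{\sqrt{\delta h}}\Bigr)\leq s\Bigl(1+\frac\delta2\Bigr).
\end{equation}

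\medskip\noindent\emph{Step 4: a lower bound for the same sum.}
Whenever $y(v)>0$, we have $z(v)<1$ and
\[\frac{y(v)}{1-z(v)}=y(v)+z(v)\,\frac{y(v)}{1-z(v)}\leq y(v)+z(v).\]
Apply the Cauchy--Schwarz inequality to the objects with $y(v)>0$. Using Lemma~\ref{core}(2) to bound $\sum_{v\in G}z(v)$, we obtain
\[s^2\leq\Bigl(\sum_{v\in G}y(v)(1-z(v))\Bigr)(s+n-b+e).\]
As $s\geq r-e$, it follows that
\[\sum_{v\in G}y(v)(1-z(v))\geq s\cdot\frac{s}{s+n-b+e}\geq s\cdot\frac{r-e}{n-a}.\]
The same argument applies to $M$, with $m$ in place of $n$. Adding the two bounds,
\[\sum_vy(v)(1-z(v))\geq s\Bigl(1-\frac er\Bigr)(1+\delta)\geq s\Bigl(1-\frac\delta8\Bigr)(1+\delta)\geq s\Bigl(1+\frac{3\delta}4\Bigr).\]
This contradicts (\ref{above}).\epf

\subsection{The case $\delta\leq0$}
To produce many upcrossings, we repeatedly insert an induced matching and then absorb it into complete bipartite graphs. The following notion specifies where to do so.

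\begin{definition}{\rm
A \emph{$(p,q)$-pattern} of length $t$ on nonempty finite sets $X$ and $Y$ consists of $t$ stages. Stage $i$ is a family of nonempty \emph{blocks} $X'\times Y'\subseteq X\times Y$ such that
\begin{enumerate}
\item the first factors are pairwise disjoint sets of equal size, and their union $X_i$ has $p|X|$ elements,
\item the second factors are pairwise disjoint sets of equal size, and their union $Y_i$ has $q|Y|$ elements, and
\item no block of stage $i$ meets $X_j\times Y_j$ for any $j>i$.
\end{enumerate}
The \emph{size} of the pattern is $\max(|X|,|Y|)$.}
\end{definition}

\begin{proposition}\label{blow}{\rm
Let $a<b\leq\min(n,m)$ be integers. If there is a $(p,q)$-pattern of length $t$ and size $T\leq a$ with
\[\min\bigl(p(n-a),\,q(m-a)\bigr)\geq b-a+T,\]
then $\up(n,m;a,b)\geq t$.}
\end{proposition}
\pf Reserve $a-T$ objects and $a-T$ attributes, and join them by a matching $F$. Replace each element of $X$ by $\alpha:=\lfloor(n-a+T)/|X|\rfloor$ further objects and each element of $Y$ by $\beta:=\lfloor(m-a+T)/|Y|\rfloor$ further attributes. The remaining vertices stay isolated. Note that $\alpha|X|\geq n-a$ and $\beta|Y|\geq m-a$. Each block gives a complete bipartite graph on the copies of its elements.

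Let $L_i$ consist of $F$ and these complete bipartite graphs for all stages before $i$. Obtain $U_i$ from $L_i$ by adding a maximum matching from each complete bipartite graph of stage $i$. Then $L_1\subseteq U_1\subseteq L_2\subseteq\cdots\subseteq U_t$.

A maximal independent set is determined by its objects. In $L_i$, it contains either all or none of the copies of each $x\in X$, because they have the same neighbors. Hence $\mis(L_i)\leq2^{|F|+|X|}\leq2^a$.

By conditions 1 and 2, the edges of $U_i$ that are not in $L_i$ form a matching of size $\min(p\alpha|X|,q\beta|Y|)\geq b-a+T$. By condition 3, this matching together with $F$ is induced in $U_i$. It has at least $b$ edges, so $\mis(U_i)\geq2^b$ by Lemma~\ref{basic}(1). Proposition~\ref{graph} now provides the context.\epf

For the parameters of Theorem~\ref{main}, put $p_0:=(b-a)/(n-a)$ and $q_0:=(b-a)/(m-a)$, so that $p_0+q_0=1+\delta$. By Proposition~\ref{blow}, a $(p,q)$-pattern of length $t$ and size $T$ gives $f(k)\geq t$ whenever
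\begin{equation}\label{crit}
T\leq k\cdot\min\bigl(a,\ (p-p_0)(n-a),\ (q-q_0)(m-a)\bigr).
\end{equation}

\noindent\textsc{Proof of Theorem~\ref{main}(2).}
We use an unbalanced form of the Kneser graph construction in \cite{FHS}. Here $p_0+q_0=1$ and $0<p_0<1$. Let $t$ be such that $p_0t$ is not an integer, which holds for at least one of any two consecutive integers, and let $d:=\lceil p_0t\rceil$.

Let $X$ and $Y$ be the families of subsets of $\{1,\ldots,t\}$ of size $d$ and $t+1-d$, respectively. The blocks of stage $i$ are the singletons $\{(x,y)\}$ with $x\cap y=\{i\}$. Such $x$ and $y$ cover $\{1,\ldots,t\}$, so they determine each other. Thus $X_i$ and $Y_i$ consist of all members containing $i$, and conditions 1 and 2 hold with $p=d/t$ and $q=(t+1-d)/t$. Condition 3 holds because $x\cap y=\{i\}$ contains no $j\neq i$.

From $p_0t<d<p_0t+1$ we get $p>p_0$ and $q>q_0$. The numbers $(p-p_0)(n-a)$ and $(q-q_0)(m-a)$ are therefore positive integer multiples of $1/t$. As $T\leq2^t$, condition (\ref{crit}) holds if $t2^t\leq k$. This allows $t=(1-o(1))\log k$.\epf

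\noindent\textsc{Proof of Theorem~\ref{main}(3).}
We use nearly orthogonal directions as in \cite{Fischer,GKK}, working on a torus and allowing the two sides to have different densities. Since $p_0+q_0<1$, we can fix positive integers $P,Q$ and $R:=P+Q+2$ such that $p:=P/R>p_0$ and $q:=Q/R>q_0$.

For a positive integer $D$, let $t:=\lfloor\exp(D/(4R^2))\rfloor$. There are vectors $v_1,\ldots,v_t\in\{-1,1\}^D$ with $|\langle v_i,v_j\rangle|\leq D/R$ for all $i\neq j$. Indeed, by Hoeffding's inequality, a pair of independent uniform vectors violates this bound with probability at most $2\exp(-D/(2R^2))$, and there are fewer than $t^2/2$ pairs.

Let $X$ and $Y$ be copies of $(\mathbb Z/RD\mathbb Z)^D$. For a point $x$, let $\phi_i(x)\in\{0,\ldots,RD-1\}$ be the residue of $\langle v_i,x\rangle$, and let $\kappa_i(x):=\lfloor\phi_i(x)/D\rfloor$. Adding $v_i$ to $x$ increases $\kappa_i(x)$ by $1$ modulo $R$. For each $x$ with $\kappa_i(x)=0$, stage $i$ has the block
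\[\{x+\lambda v_i\mid0\leq\lambda<P\}\times\{x+\lambda v_i\mid P<\lambda\leq P+Q\}.\]
A point $x+\lambda v_i$ determines $\lambda$, which is its $\kappa_i$-value, and hence $x$. So conditions 1 and 2 hold, with $X_i=\{x\mid\kappa_i(x)<P\}$ and $Y_i=\{y\mid P<\kappa_i(y)<R-1\}$.

If $(x,y)$ lies in a block of stage $i$, then $y-x=\lambda v_i$ with $0<\lambda<R$. For $j\neq i$, the cyclic distance between $\phi_j(x)$ and $\phi_j(y)$ is therefore less than $D$. For a pair in $X_j\times Y_j$ this distance exceeds $D$, since the $\kappa_j$-values $P$ and $R-1$ are used by neither side. This proves condition 3.

The pattern has size $T=(RD)^D$, and the minimum in (\ref{crit}) is a positive constant independent of $D$ and $k$. We may thus take $D=(1-o(1))\log k/\log\log k$, which gives $t=k^{\Omega(1/\log\log k)}$.\epf

\subsection{Ordered Ruzsa--Szemer\'edi graphs}
Let $\ORS(N,s)$ be the largest number of edge-disjoint matchings $F_1,F_2,\ldots$ of size $s$ on $N$ vertices such that each $F_i$ is induced in $F_1\cup\cdots\cup F_i$. For every fixed $\gamma>0$, we have $\ORS(N,\gamma N)=o(N)$ by \cite[Theorem~2]{BG}. Hence, the first item below gives $f(k)=o(k)$ and completes the proof of Theorem~\ref{main}. The second item transfers lower bounds in the other direction.

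\begin{proposition}\label{ors}{\rm Let $0<a<b\leq\min(n,m)$ be integers.
\begin{enumerate}
\item $\up(n,m;a,b)\leq\ORS(n+m,b-a)$.
\item If $T\leq a$ and $\frac{2s}{T}(\min(n,m)-a)\geq b-a+T$, then $\up(n,m;a,b)\geq\ORS(T,s)$.
\end{enumerate}}
\end{proposition}
\pf 1. For the $i$th upcrossing, Lemma~\ref{basic}(3) gives a matching $F_i$ of size $b-a$ in $H_{c'_i}$ whose vertex set is independent in $H_{c_i}$. The latter graph contains $F_1,\ldots,F_{i-1}$.

\noindent2. Take matchings $F_i$ attaining $\ORS(T,s)$, and let $X$ and $Y$ be copies of the vertex set. For each edge $xy$ of $F_i$, put the blocks $\{(x,y)\}$ and $\{(y,x)\}$ in stage $i$. This is a $(2s/T,2s/T)$-pattern of size $T$, and Proposition~\ref{blow} applies.\epf

\section{Counting the Concepts of All Levels}\label{sec5}
Instead of choosing a level, one may wish to keep every pair that is a concept at some level. For a fixed $A$, the sets $A^+_c$ form a chain, so there are at most $(m+1)2^n$ such pairs. The next theorem shows that the correct factor is the excess of attributes over objects. By symmetry, it suffices to treat $n\leq m$.

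\begin{theorem}\label{total}{\rm
There is an absolute constant $C'$ such that, for all $1\leq n\leq m$,
\[(m-n+1)(2^n-1)\leq\max_{\KK}\Bigl|\bigcup_{c\in[0,1]}\mathbf B_c(\KK)\Bigr|\leq C'(m-n+1)2^n,\]
where $\KK$ ranges over all $n\times m$ fuzzy contexts.}
\end{theorem}
\pf For the lower bound, start with a matching of size $n$ and $m-n$ isolated attributes. Then join the isolated attributes, one at a time, to all objects. In each of these $m-n+1$ graphs, every nonempty $A\subseteq G$ is the first component of a concept. The second component consists of the partners of the objects outside $A$ and the attributes that are still isolated, so all these concepts are different. The upper bound is proved in Appendix~C.\epf

\begin{corollary}{\rm
For an $n\times m$ fuzzy context with $n\leq m$, the total variation of $\sigma$ on $[0,1]$ is at most $2C'(m-n+1)2^n$.}
\end{corollary}
\pf A set is a maximal independent set iff it is independent and every other vertex has a neighbor in it. The first property persists when $c$ decreases and the second when $c$ increases. Hence, each pair is a concept on an interval of levels and contributes at most $2$ to the variation.\epf

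\section{Concluding Remarks}\label{sec6}
We have located the threshold between bounded and unbounded oscillation of cut-based concept lattices, and determined the order of the maximum number of concepts over all levels. Several quantitative questions remain. First, the bound $2^{C/\delta^3}$ may be far from optimal. The pattern in the proof of Theorem~\ref{main}(2), with $t$ odd and $d=(t+1)/2$, gives $t$ upcrossings in sufficiently scaled square contexts whenever $\delta<1/t$. So the best bound grows at least linearly in $1/\delta$, and we do not know whether it is polynomial. Second, we have not determined the order of $f(k)$ for $\delta\leq0$. For $\delta<0$, Proposition~\ref{ors} ties it to the density of ordered Ruzsa--Szemer\'edi graphs. For $\delta=0$, one may ask whether it is logarithmic, as at the quarter threshold in \cite{FHS}. Last, it would be interesting to find the best constant in Theorem~\ref{total} for square contexts.

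\appendix
\section{Properties of Maximal Independent Sets}
\subsection{Proof of Lemma~\ref{basic}}
\noindent1. A maximal independent set of an induced subgraph extends to one of $H$, and is recovered from the extension by restriction. This gives monotonicity. A maximal independent set $S$ of $H$ is one of $H-v$ if $v\notin S$. If $v\in S$, then $S\setminus\{v\}$ is one of $H-N[v]$.

\noindent2. Let $\mu$ be the size of a maximum matching. By K\"onig's theorem, $H$ has a vertex cover $W$ with $\mu$ vertices. A vertex outside $W$ belongs to a maximal independent set $S$ iff it has no neighbor in $S\cap W$. Hence $S\cap W$ determines $S$, and $\mis(H)\leq2^\mu$.

\noindent3. Every maximal independent set of $H$ is contained in some maximal independent set $S$ of $L$, and is maximal independent in the induced subgraph $H[S]$. So $\mis(H[S])\geq\mis(H)/\mis(L)$ for some such $S$. Apply item 2 to $H[S]$.\epf

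\subsection{Proof of Lemma~\ref{stab}}
Let $\nu$ be the largest size of an induced matching in $H$. We show by induction on $N$ that
\[\mis(H)\leq\Phi(H):=1.4^N\,0.98^{-\nu}=2^{N/2}\,0.98^{N/2-\nu}.\]
Since $0.98^{35}<1/2$, taking logarithms then gives $N-2\nu\leq35(N-2\log\mis(H))$.

The claim is trivial for $N=0$. Deleting $i$ vertices multiplies $\Phi$ by at most $1.4^{-i}$. Deleting an isolated vertex leaves $\mis$ unchanged, and deleting a component that is a single edge halves both $\mis$ and $\Phi$. If $H$ has no such components, one of the following cases applies.
\begin{enumerate}
\item Some vertex has degree at least $3$. By Lemma~\ref{basic}(1), $\mis(H)\leq(1.4^{-1}+1.4^{-4})\Phi(H)$.
\item Some vertex $u$ of degree $1$ has a neighbor $v$ of degree $2$. Every maximal independent set contains $u$ or $v$. Deleting $N[u]$ or $N[v]$ accordingly gives $\mis(H)\leq(1.4^{-2}+1.4^{-3})\Phi(H)$.
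\item All degrees equal $2$. Let $v$ have the neighbors $u$ and $u'$, which are not adjacent. A maximal independent set contains $v$, or contains $u$, or contains $u'$ but not $u$. Deleting $N[v]$, $N[u]$, or $N[u']\cup\{u\}$ accordingly gives $\mis(H)\leq(2\cdot1.4^{-3}+1.4^{-4})\Phi(H)$.
\end{enumerate}
In each case, the factor is less than $1$.\epf

\section{Proofs of the Lemmas for Theorem~\ref{upper}}
\subsection{Proof of the Sparse Core Lemma}
Choose $Z$ to maximize $2^{\varepsilon|Z|}\mis(H-Z)$. Comparison with the empty set and Lemma~\ref{basic}(2) give
\[b-\varepsilon|Z|\leq\log\mis(H-Z)\leq(n+m-|Z|)/2.\]
Thus $(1-2\varepsilon)|Z|\leq w$, and item 1 follows. By Lemma~\ref{basic}(2) again, $H-Z$ has at least $b-2\varepsilon w$ vertices on each side, which is item 2.

Suppose that some vertex has degree $d\geq\varepsilon^{-2}$ in $H-Z$. By Lemma~\ref{basic}(1) and the choice of $Z$,
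\[\mis(H-Z)\leq\bigl(2^{-\varepsilon}+2^{-\varepsilon(d+1)}\bigr)\mis(H-Z).\]
This is impossible, because $2^{-\varepsilon}\leq1-\varepsilon/2$ and $2^{-\varepsilon(d+1)}<2^{-1/\varepsilon}\leq\varepsilon/2$. Hence, all degrees in $H-Z$ are less than $\varepsilon^{-2}$.

By Lemma~\ref{stab} and item 1, $H-Z$ has an induced matching that misses at most $35(w+4\varepsilon w)\leq70w$ of its vertices. The matching has at most $(n+m)/2=b+w/2$ edges, and every other edge of $H-Z$ contains a missed vertex. This proves item 3.\epf

\subsection{Proof of the Averaging Lemma}
We use the Euclidean norm. For every interval $K$, we have $\|z_K\|^2\leq\sum_vz_K(v)\leq2w$. If $J$ and $J'$ are the two halves of $K$, then $z_K=(z_J+z_{J'})/2$, and so
\[\tfrac12\bigl(\|z_J\|^2+\|z_{J'}\|^2\bigr)=\|z_K\|^2+\tfrac14\|z_J-z_{J'}\|^2.\]
Start with the interval of all indices, and pass $h$ times to the half with the larger norm. All halves encountered have length at least $\ell$. If the lemma failed, each step would increase the squared norm by more than $2w/h$, and its final value would exceed $2w$.\epf

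\section{Proof of the Upper Bound in Theorem~\ref{total}}
Put $\Delta:=m-n$, and keep one level for each of the finitely many different graphs $H_c$. For an integer $j\geq1$, let $\Lambda_j$ be the set of these levels with $\sigma(c)\geq2^{n-j}$. We first find a matching that persists throughout $\Lambda_j$, and then use it to count the concepts of large and of smaller lattices separately.

\subsection{A common induced matching}
\begin{lemma}\label{common}{\rm
If $\Lambda_j\neq\emptyset$, there is a matching $F$ that is an induced matching of $H_c$ for every $c\in\Lambda_j$ and misses a set $R$ of $\rho\leq71(\Delta+2j)$ vertices.}
\end{lemma}
\pf Let $c$ and $c'$ be the first and last levels of $\Lambda_j$. By Lemma~\ref{stab}, $H_{c'}$ has an induced matching $F'$ that misses at most $35(\Delta+2j)$ vertices. By Lemma~\ref{basic}(2), $H_c$ has a matching with at least $n-j$ edges. Let $F$ consist of those of its edges that lie inside $V(F')$. Since $F'$ is induced in $H_{c'}\supseteq H_c$, we have $F\subseteq F'$. Hence $F$ is an induced matching at all levels from $c$ to $c'$. Finally, $|F|\geq n-j-35(\Delta+2j)$, so $\rho=n+m-2|F|\leq71(\Delta+2j)$.\epf

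\subsection{The levels in $\Lambda_{\Delta+1}$}
If there are such levels, take $F$, $R$, and $\rho=O(\Delta+1)$ from Lemma~\ref{common} with $j=\Delta+1$. For each attribute $u\in R$, order the objects by increasing $\tilde I(g,u)$, breaking ties arbitrarily. At every level, the neighbors of $u$ form an initial segment of this order.

For $A\subseteq G$, let $E(A)$ be the union, over the attributes $u\in R$, of the longest initial segment of the order for $u$ that is disjoint from $A$. If $A$ is uniformly random, the first $i$ objects in an order avoid $A$ with probability $2^{-i}$. Therefore, the average of $|E(A)|$ is at most $\rho\sum_{i\geq1}2^{-i}=\rho$.

Let $(A,B)$ be a concept at a level in $\Lambda_{\Delta+1}$, and let $gu\in F$ with $g\notin E(A)$. We claim that $u\in B$ iff $g\notin A$. If $g\in A$, then $u\notin B$ by independence. If $g\notin A$, then $g$ has a neighbor $u'\in B$ by maximality. If $u'$ were in $R$, its neighbors would form an initial segment that contains $g$ and avoids $A$, contrary to $g\notin E(A)$. So $u'\in V(F)$, and $u'=u$ because $F$ is induced.

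Thus, the sets $B$ that occur with a fixed $A$ agree outside a set of at most $\rho+|E(A)|$ attributes. They form a chain, so there are at most $1+\rho+|E(A)|$ of them. Summing over $A$, these levels contribute at most $(1+2\rho)2^n=O((\Delta+1)2^n)$ concepts.

\subsection{The remaining levels}
Fix $j>\Delta+1$ with $\Lambda_j\setminus\Lambda_{j-1}\neq\emptyset$, and consider the levels in this set. They satisfy $\mis(H_c)<2^{n-j+1}$. Take $F$, $R$, and $\rho\leq213j$ from Lemma~\ref{common}, and put $D:=3\rho+2j$. Call a vertex of $R$ \emph{heavy} at level $c$ if its degree in $H_c$ exceeds $D$. Let $H^\circ_c$ be $H_c$ with the heavy vertices deleted.

Every edge added between two of these levels has an endpoint in $R$. Hence, $H^\circ_c$ can change only if $\sum_{v\in R}\min(\deg(v),D+1)$ increases. There are thus at most $1+\rho(D+1)=O(j^2)$ different graphs $H^\circ_c$. A maximal independent set of $H_c$ without heavy vertices is one of $H^\circ_c$, and $\mis(H^\circ_c)\leq\mis(H_c)$. So there are $O(j^22^{n-j})$ such sets in total.

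Now let $S$ be a maximal independent set of $H_c$ that contains a heavy vertex. There are at most $2^\rho$ choices for $S\cap R$. Fix one, and let $W$ be the set of its neighbors in $V(F)$ at level $c$. Then $|W|\geq D-\rho$. The set $W$ grows with $c$, so it is determined by its size. Moreover, $S\setminus R$ is a maximal independent set of the graph obtained from $F$ by deleting $W$. This graph consists of isolated vertices and at most $n-|W|/2$ disjoint edges. The total number of such sets $S$ is therefore at most
\[2^\rho\sum_{i\geq D-\rho}2^{n-i/2}\leq4\cdot2^{\rho+n-(D-\rho)/2}=4\cdot2^{n-j}.\]

Hence, the levels in $\Lambda_j\setminus\Lambda_{j-1}$ contribute $O(j^22^{n-j})$ concepts, with an absolute implicit constant. Every level lies in some $\Lambda_j$, and $\sum_jj^22^{-j}$ converges. The levels outside $\Lambda_{\Delta+1}$ therefore contribute $O(2^n)$ concepts, which completes the proof.\epf

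\end{document}
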